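\documentclass{siamltex}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}

\title{XRN: An Exact Random Normal Projection Whose Cost\\
  Is Nearly Independent of the Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The least squares solver \texttt{LSRN} owes its predictability to the exact
  distribution of a sketch $GA$, where $G$ is an $s \times m$ matrix of
  independent normal entries. Applying $G$ takes $\mathcal{O}(sm)$ operations
  per vector. We ask how much of this work the exact distribution requires. For
  all $r \le s \le m$ and each fixed $\delta > 0$, we construct a random matrix
  $G$, drawn without knowledge of $A$, such that $GA$ has exactly the normal law
  for every $A$ of rank at most $r$. It can be applied to a vector to precision
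  $\varepsilon$ in an expected $\mathcal{O}(r m s^{\delta} \log(m/\varepsilon))$
  operations. Conversely, when $m \gg s$, any sketch that merely reproduces the
  law of \texttt{LSRN}'s preconditioned spectrum needs $\Omega(rm/\log m)$
  operations. The price of exactness is therefore set by the rank rather than by
  the sample size. The main ingredient is a random $d \times d$ orthogonal
  matrix of expected cost $\mathcal{O}(d^{1+\delta})$ whose mean has norm at
  most $e^{-d}$ in every nontrivial irreducible representation. It also yields
  an almost linear-time random rotation that sends every fixed unit vector to an
  exactly uniform one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Random projections are a standard way to precondition a least squares (LS)
problem with a tall matrix $A \in \R^{m \times n}$. Fast transforms are cheap,
but their behavior depends on $A$ and is known only through bounds. Normal
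projections are expensive, but their behavior is known exactly. The solver
\texttt{LSRN} of Meng, Saunders, and Mahoney~\cite{lsrn} takes the second
option. It forms $GA$, where $G \in \R^{s \times m}$ has independent standard
normal entries and $s = \lceil \gamma n \rceil$, and computes a preconditioner
$N$ from $GA$. If $U$ is an orthonormal basis of $\text{range}(A)$, the singular
values of $AN$ are the reciprocals of those of $GU$ \cite[Lemma~4.2]{lsrn}.
Their law thus depends on $A$ only through its rank.

This argument never uses the joint law of all $sm$ entries of $G$. Call a random
$s \times m$ matrix $G$ \emph{$r$-normal} if
\begin{equation}
  \label{eq:normal}
  GU \text{ has independent } \mathcal{N}(0,1) \text{ entries for every
  orthonormal } U \in \R^{m \times r}.
\end{equation}
On every problem of rank at most $r$, an $r$-normal matrix gives \texttt{LSRN}'s
sketch, preconditioner, and iterates the same joint law as a fully normal one.
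Similarly, call a random orthogonal matrix $Q \in O(d)$ \emph{$r$-uniform} if
$QU$ is uniformly distributed for every orthonormal $U \in \R^{d \times r}$. Our
question is how cheaply such matrices can be applied.

We count the steps of a linear program. Each step forms $\alpha y + \beta y'$,
where $\alpha, \beta$ are real constants and $y, y'$ are inputs or earlier
results, and the last steps are the outputs. The program applies $G$ \emph{to
precision $\varepsilon$} if its matrix $\tilde G$ satisfies $\|\tilde G - G\|
\le \varepsilon$ in the $2$-norm.

We show that the answer is essentially $rm$. Our construction, \texttt{XRN}, is
$r$-normal and takes an expected $\mathcal{O}(r m s^\delta \log(m/\varepsilon))$
steps for any fixed $\delta > 0$. In the other direction, $\Omega(rm/\log m)$
steps are needed even if only the singular values of $GU$ must have the right
law. So on full-rank problems with the default $\gamma = 2$, the dense
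projection of \texttt{LSRN} is optimal per vector up to a logarithm, while
further oversampling, which lowers the iteration count, adds almost nothing to
the cost of projection. For $r = 1$ we obtain a Johnson--Lindenstrauss transform
of almost linear cost whose output is exactly normal.

These are results on the existence of a distribution and the cost of applying a
matrix drawn from it. With small probability the construction uses a dense
correcting factor. We count the cost of applying that factor, but we do not
bound the time needed to draw it. The constants are large, and we make no claim
of practical speed.

Section~\ref{sec:related} reviews earlier projections.
Section~\ref{sec:averaging} develops the tools for averaging over $O(d)$, and
section~\ref{sec:xrn} presents and analyzes \texttt{XRN}. The lower bound is
proved in section~\ref{sec:lower}.

\section{Random projections}
\label{sec:related}

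We separate methods that achieve a prescribed law from methods that approximate
one.

\subsection{Exact methods}

Exact laws underlie the analysis of \texttt{LSRN} and the sharp sketching
formulas of Epperly and Webber~\cite{ew}. Stewart~\cite{stewart} generates a
uniform (Haar) orthogonal matrix as a product of reflections, at
$\mathcal{O}(d^2)$ operations per vector. Lu~\cite{lu} simulates a few products
with a normal or Haar matrix much faster. That method builds its factors from
the input vectors, so it does not provide one linear map that can be fixed
before the data arrive.

Matrices with jointly normal entries offer little room. If such a matrix is
$2$-normal, its entries are pairwise uncorrelated and hence independent. The
matrix $\sum_j g_j B_j$, with independent standard normal $g_j$, is $1$-normal
exactly when $\sum_j (v^T B_j u)^2 = \|u\|^2 \|v\|^2$. This is Hurwitz's
sums-of-squares problem~\cite{shapiro}, and for $s = m$ the classical real
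solutions reduce the number of terms only by a logarithmic factor.

\subsection{Approximate methods}

The fast transforms of Ailon and Chazelle~\cite{ac}, of
Blendenpik~\cite{blendenpik}, and of Jain et al.~\cite{jain} preserve norms with
high probability. Kapralov, Potluru, and Woodruff~\cite{kpw} come closest to our
question. They approximate the law of $GA$ in total variation, at a cost that
grows without bound as the error tends to zero. Derezi\'nski~\cite{derezinski}
compares sparse sketches with sub-Gaussian ones.

Approximations to Haar measure are often measured by the norm of their mean in
nontrivial representations. Kac's walk~\cite{maslen} and random
circuits~\cite{osp,chen} give bounds that improve by a constant factor for
roughly $d$ operations. Reaching $e^{-d}$ through these bounds takes order $d^2$
operations, the cost of a dense matrix.

\subsection{Relation to the present results}

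We know of no earlier $r$-normal or $r$-uniform matrix that improves on the
dense cost by a power of the dimension, even for $r = 1$.

Several of our tools are borrowed. Repairing an almost uniform distribution
through its Fourier coefficients is the idea of Alon, Goldreich, and
Mansour~\cite{agm} for bits, and of Alon and Lovett~\cite{al} for finite groups.
Landau and Russell~\cite{lr} apply a matrix Chernoff bound to each irreducible
representation. Indyk and Szarek~\cite{is} use tensor powers of a small random
matrix to spread vectors. The fourth-moment method, nonstationary phase, and the
counting of sign patterns are classical. What we add is a spectral gap for a
fast dictionary that holds in all representations at once
(Theorem~\ref{thm:gap}), and a recursion that turns this gap into exponential
decay (Theorem~\ref{thm:mix}).

\section{Averaging over the orthogonal group}
\label{sec:averaging}

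Representations are finite-dimensional and unitary. For a representation $\pi$,
let $D_\pi$ be its dimension and $\pi'$ its derivative, defined on antisymmetric
matrices. For a subspace $Z$, let $O(Z)$ be the orthogonal matrices that fix
$Z^\perp$ pointwise, and let $P_Z$ be the orthogonal projector onto the vectors
fixed by $\pi(O(Z))$. We write $Z + u$ for $Z + \text{span}(u)$, and $R_v = I -
2vv^T$ for a unit vector $v$. We use three standard facts
\cite{weyl,gw}; for reflections see also \cite{porod}.

\begin{enumerate}
\item[(F1)] Let $d = 2p \ge 4$. Each irreducible representation of $O(d)$ is
  real and has an integer highest weight $\lambda_1 \ge \dots \ge \lambda_p \ge
  0$, shared with at most one other. The weight $0$ belongs to the trivial
  representation and the determinant. Also $D_\pi \le \prod_i
  \binom{d+\lambda_i-1}{\lambda_i}$.
\item[(F2)] For such $\pi$ and uniform $v$, we have $\E\,\pi(R_v) = \rho_\pi I$.
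  By Weyl's character formula, $\rho_\pi = 0$ if $\lambda_p > 0$, and otherwise
  $\rho_\pi = \pm\prod_{i<p} (p-i)/(\lambda_i+p-i)$.
\item[(F3)] In the irreducible representation of $SO(a)$ with highest weight
  $\lambda$, the Casimir operator $-\sum_{i<j}\pi'(e_ie_j^T - e_je_i^T)^2$
  equals $c_a(\lambda) = \sum_i \lambda_i(\lambda_i+a-2i)$. All weights have
  $1$-norm at most $\sum_i|\lambda_i|$ and $\infty$-norm at most $\lambda_1$.
  Restriction to $SO(a-1)$ gives highest weights $\mu$ with $|\mu_i| \le
  \lambda_i$. Tensoring with the defining representation changes at most one
  entry of the highest weight, by $\pm1$.
\end{enumerate}

\subsection{From small means to zero means}

The number $\rho_\pi$ measures the size of a representation in the following
sense.

\begin{lemma}
  \label{lem:size}
  Let $d \ge 4$ be even and $\ell = d\log_2 d$. Every nontrivial irreducible
  $\pi$ of $O(d)$ has $\rho_\pi \le 1 - 2/d$ and $D_\pi |\rho_\pi|^{\ell} \le
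  1$. Moreover, $\sum_{0<\rho_\pi<1}\rho_\pi^{3\ell} = \mathcal{O}(d^{-2})$.
\end{lemma}

\begin{proof}
  The first claim follows from (F2), since the determinant has $\rho_\pi = -1$.
  Put $b_t = \binom{d+t-1}{t}$ and $y = 1+2t/d$. If $t \le d/2$, then $y \ge
  2^{2t/d}$ and $y^\ell \ge d^{2t} \ge b_t$. If $t > d/2$, then $y^{\log_2 d}
  \ge yd/2 \ge 1+t$ and $y^\ell \ge (1+t)^d \ge b_t$. Hence $|\rho_\pi|^\ell \le
  \prod_i b_{\lambda_i}^{-1} \le D_\pi^{-1}$. Since $b_t \ge 1+t(d-1)$, the sum
  is at most $2[(\sum_{t\ge0} b_t^{-3})^{d/2} - 1] = \mathcal{O}(d^{-2})$.
\end{proof}

Means that are small compared with the dimension can be removed altogether.

\begin{lemma}
  \label{lem:correct}
  Let $Q \in O(d)$ be random, and let $\mathcal{S}$ be a set of nontrivial
  irreducible representations with $\beta = \sum_{\pi\in\mathcal{S}} D_\pi^2
  \|\E\,\pi(Q)\| < \infty$. There is a random $Q' \in O(d)$, equal to $Q$ with
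  probability at least $1-\beta$, such that $\E\,\pi(Q') = 0$ for $\pi \in
  \mathcal{S}$ and $\|\E\,\pi(Q')\| \le \|\E\,\pi(Q)\|$ for all irreducible
  $\pi$.
\end{lemma}

\begin{proof}
  Assume $\beta > 0$. The function $h(g) = \sum_{\pi\in\mathcal{S}} D_\pi
  \operatorname{tr}(\pi(g)^T\,\E\,\pi(Q))$ has $|h| \le \beta$ and Haar mean
  zero. With probability $1/(1+\beta)$ let $Q' = Q$. Otherwise draw $Q'$ from
  the density $1 - h/\beta$ with respect to Haar measure. By Schur
  orthogonality, $\int h(g)\pi(g)\,dg$ equals $\E\,\pi(Q)$ for $\pi \in
  \mathcal{S}$ and vanishes for other $\pi$. The claims follow.
\end{proof}

We call $Q'$ the \emph{correction of $Q$ on $\mathcal{S}$}.

\subsection{A small dictionary}

To make means small, we enlarge a subspace $Z$ one direction at a time. A short
list of directions does this about as well as the whole sphere.

\begin{lemma}
  \label{lem:dict}
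  For all large $q$ there is a matrix $\Phi = (\phi_1\ \cdots\ \phi_M) \in
  \R^{q\times M}$ with unit columns, $q \le M = \mathcal{O}(q\log q)$, and the
  following properties.
  \begin{enumerate}
  \item[(a)] $|\phi_i^T\phi_j| \le q^{-1/4}$ for $i \ne j$, and $\|\Phi\|^2 \le
    18M/q$.
  \item[(b)] For every $x \in \R^q$, at least half of the columns have
    $|\phi_j^Tx| \ge \|x\|/q$.
  \item[(c)] Let $\R^{2q} = Z \oplus \R^q$, and let $\phi$ be a uniform unit
    vector in the second summand. In every representation of $O(2q)$,
    \[
      \frac1M\sum_j (P_Z - P_{Z+\phi_j}) \succeq \frac12\,\E\,(P_Z - P_{Z+\phi}).
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  Take $M = \lceil Cq\log q\rceil$ and normalize the columns of a $q \times M$
  standard normal matrix. With probability tending to $1$, that matrix has norm
  at most $3\sqrt M$, squared column norms at least $q/2$, and column inner
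  products $\mathcal{O}(\sqrt{q\log q})$. This gives (a). For a unit vector $x$,
  $\mathcal{P}(|\phi^Tx| \le 2/q) \le 2q^{-1/2}$. Using a $1/q$-net of the
  sphere, we see that (b) fails with probability at most $(3q)^q\,2^M
  (2q^{-1/2})^{M/2} \to 0$.

  For (c) we may take $\pi$ irreducible and nontrivial, with $P_Z \ne 0$. For $g
  \in O(Z+\phi)$, the operator $P_Z\pi(g)P_Z$ depends only on $\phi^Tg\phi$,
  which determines the double coset of $g$. For Haar $g$, this number has the
  law of $1-2\xi$ with $\xi \sim \text{Beta}(q/2,q/2)$. A uniform unit vector of
  $\R^{2q}$ can be written as $v = \sqrt{1-\xi}\,z + \sqrt{\xi}\,\phi$ with
  independent $\xi$, $z \in Z$, and $\phi$, and then $\phi^TR_v\phi = 1-2\xi$.
  Therefore
  \[
    \E\,P_{Z+\phi} = \E\,P_Z\pi(R_v)P_Z = \rho P_Z, \qquad \rho = \rho_\pi \in [0,1).
  \]
  If $\rho = 0$, every $P_{Z+\phi}$ vanishes and (c) holds. Otherwise (c) asks
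  that $M^{-1}\sum_j P_{Z+\phi_j} \preceq \frac{1+\rho}{2}P_Z$. By the matrix
  Chernoff bound \cite[Theorem~19]{aw}, this fails with probability at most
  $D_\pi e^{-M\Delta(\rho)}$, where
  \[
    \Delta(\rho) = \frac{1+\rho}{2}\log\frac{1+\rho}{2\rho} - \frac{1-\rho}{2}\log 2
  \]
  is a binary relative entropy. The ratio $\Delta(\rho)/\log(1/\rho)$ is
  positive and continuous on $(0,1)$, with limits $1/2$ and $(1-\log2)/2$. So
  for a large enough $C$, the failure probability is at most
  $D_\pi\rho^{4\ell}$ with $\ell = 2q\log_2(2q)$. By Lemma~\ref{lem:size}, these
  bounds sum over all $\pi$ to $\mathcal{O}(q^{-2})$.
\end{proof}

\subsection{Tensor products}

The matrix $\Phi$ is dense, but its Kronecker powers are fast. We must therefore
compare product directions with uniform ones. Fix a unit vector $z$. For $u
\perp z$ let $H_u = \mathrm{i}\,\pi'(uz^T - zu^T)$, and let $\Pi_u$ be the
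orthogonal projector onto the range of $H_u$. The operator $H_u$ is Hermitian
and linear in $u$, and it has integer eigenvalues if $\|u\| = 1$.

\begin{lemma}
  \label{lem:tensor}
  Let $a, b \ge 3$, and let $\phi \in \R^a$, $\psi \in \R^b$, and $u \in
  \R^a\otimes\R^b$ be independent uniform unit vectors. In every representation
  of the rotation group of $\text{span}(z)\oplus(\R^a\otimes\R^b)$,
  \[
    \E\,\Pi_{\phi\otimes\psi} \succeq \tfrac{1}{58}\,\E\,\Pi_u .
  \]
\end{lemma}

\begin{proof}
  Let $\nu = ab$ and $w = \phi\otimes\psi$. We may assume that the
  representation is irreducible with highest weight $\lambda$, and we put $t =
  \sum_i|\lambda_i|$. Index the coordinate vectors of $\R^a\otimes\R^b$ by
  pairs $i\alpha$ or by single letters $x, y$. The operator $K = \sum_x H_x^2$
  is the difference of the Casimir operators of $SO(\nu+1)$ and $SO(\nu)$. By
  (F3), $K \succeq tI$, and the Casimir operator of $SO(\nu)$ is at most
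  $t(t+\nu)$. With $T = K/\nu$ we have $\E H_w^2 = \E H_u^2 = T$. We first show
  that
  \begin{equation}
    \label{eq:fourth}
    \E H_w^4 \preceq 29\,T(I+T).
  \end{equation}

  The commutators are $[H_x,H_y] = \pi'(e_xe_y^T - e_ye_x^T)$. Thus $C_{ij} =
  \sum_\beta[H_{i\beta},H_{j\beta}]$ are the generators of $SO(a)\otimes I_b$,
  and this subgroup acts with highest weights $\mu$ satisfying $\mu_1 \le t$.
  Expand the Casimir operator of the tensor product with the defining
  representation of $SO(a)$. This shows that the block matrix $(C_{ij})$ has
  eigenvalues $\frac12(a-1+c_a(\mu)-c_a(\mu'))$, where $\mu'$ differs from $\mu$
  in at most one entry, by $\pm1$. Hence its norm is at most $t+a$.

  Fix a vector $f$, write $\langle X\rangle = \langle f,Xf\rangle$, and put
  $\kappa = \langle K^2+\nu K\rangle$. The norm bound gives
  \begin{equation}
    \label{eq:comm}
    \Big|\sum_{i,j,\alpha}\langle H_{i\alpha}C_{ij}H_{j\alpha}\rangle\Big|
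    \le (t+\nu)\langle K\rangle \le \kappa .
  \end{equation}
  The same holds with $(a,b)$ replaced by $(\nu,1)$.

  Number the pairings $(12)(34)$, $(13)(24)$, $(14)(23)$ as $1,2,3$. Let
  $\sigma_{kl}$ be the sum of $\langle
  H_{i_1\alpha_1}H_{i_2\alpha_2}H_{i_3\alpha_3}H_{i_4\alpha_4}\rangle$ with the
  $i$'s matched by pairing $k$ and the $\alpha$'s by pairing $l$. Then
  $a(a+2)b(b+2)\,\E\langle H_w^4\rangle = \sum_{k,l}\sigma_{kl}$. We have
  $\sigma_{11} = \langle K^2\rangle \le \kappa$ and
  \[
    \sigma_{11}-\sigma_{22} = \sum_{x,y}\langle H_x[H_x,H_y]H_y\rangle, \qquad
    \sigma_{33}-\sigma_{22} = -\sum_{x<y}\langle[H_x,H_y]^2\rangle .
  \]
  Both differences have modulus at most $\kappa$, by \eqref{eq:comm} and by the
  Casimir bound respectively. So $\sigma_{33} = \sum_{x,y}\|H_yH_xf\|^2 \le
  3\kappa$. Cauchy--Schwarz gives $|\sigma_{kl}| \le \sigma_{33}$ for $k,l \in
  \{2,3\}$. Next, $\sigma_{13}-\sigma_{23}$ is the sum in \eqref{eq:comm}, so
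  $\sigma_{13} \le 4\kappa$. With $V_{\alpha\beta} = \sum_i
  H_{i\alpha}H_{i\beta}$,
  \[
    |\sigma_{12}| = \Big|\sum_{\alpha,\beta}\langle V_{\beta\alpha}f,V_{\alpha\beta}f\rangle\Big|
    \le \sum_{\alpha,\beta}\|V_{\alpha\beta}f\|^2 = \sigma_{13}.
  \]
  Exchanging the two factors bounds $\sigma_{31}$ and $\sigma_{21}$ in the same
  way. The nine terms total at most $(1+12+16)\kappa$, which proves
  \eqref{eq:fourth}.

  Now let $g = (I+T)^{-1}f$ and $\tau = \langle f,Tg\rangle = \langle
  g,T(I+T)g\rangle$. By Cauchy--Schwarz and \eqref{eq:fourth},
  \[
    \tau = \E\langle\Pi_wf,H_w^2g\rangle \le (\E\|\Pi_wf\|^2)^{1/2}(29\tau)^{1/2},
  \]
  so $\E\|\Pi_wf\|^2 \ge \tau/29$. On the other hand, $f = g+Tg$ and $\Pi_u
  \preceq H_u^2$, so $\E\|\Pi_uf\|^2 \le 2\langle g,Tg\rangle + 2\|Tg\|^2 =
  2\tau$.
\end{proof}

The two comparisons combine into the estimate on which the algorithm rests. From
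now on, let $d_k = q+q^k$, which is even, and write $\R^{d_k} =
Z\oplus(\R^q)^{\otimes k}$ with $\dim Z = q$. Let $\eta_k = 116^{-k}$.

\begin{theorem}
  \label{thm:gap}
  Let $u$ be a uniformly chosen column of $\Phi^{\otimes k}$. In every
  irreducible representation $\pi$ of $O(d_k)$,
  \[
    \E\,P_{Z+u} \preceq \big(1-\eta_k(1-\rho_\pi)\big)P_Z .
  \]
\end{theorem}

\begin{proof}
  Take a unit vector $f = P_Zf$ and a unit vector $z \in Z$. Let $w$ be a tensor
  product of $k$ independent uniform unit vectors, and let $w'$ be a uniform
  unit vector of $(\R^q)^{\otimes k}$. Fixing some tensor factors leaves an
  isometric copy of the product of the others, so both lemmas apply to the
  corresponding restrictions of $\pi$. We replace the factors of $u$ one at a
  time by Lemma~\ref{lem:dict}(c), and then merge them one at a time by
  Lemma~\ref{lem:tensor}. Since $I-P_{Z+w} \succeq \Pi_w$, this gives
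  \[
    \E\|f-P_{Z+u}f\|^2 \ge 2^{-k}\,\E\|f-P_{Z+w}f\|^2
    \ge 2^{-k}58^{1-k}\,\E\|\Pi_{w'}f\|^2 .
  \]
  A uniform unit vector $v \in \R^{d_k}$ lies in the plane of some $z' \in Z$
  and a uniform $w'$. As $f$ is fixed by $O(Z)$, moving $z'$ to $z$ does not
  change $\langle f,\pi(R_v)f\rangle$. Then $R_v = gR_z$ for a rotation $g$ in
  the plane of $z$ and $w'$. Here $\pi(R_z)f = f$, and $\pi(g)$ is the identity
  on the kernel of $\Pi_{w'}$. Hence $1-\langle f,\pi(R_v)f\rangle \le
  2\|\Pi_{w'}f\|^2$. Averaging gives $\E\|\Pi_{w'}f\|^2 \ge (1-\rho_\pi)/2$.
\end{proof}

\section{Algorithm \texttt{XRN}}
\label{sec:xrn}

We now fix $k \ge 2$, assume that $q$ exceeds a threshold $q_0(k)$, and fix
$\Phi$ as in Lemma~\ref{lem:dict}. Constants may depend on $k$, and
$\tilde{\mathcal{O}}$ also hides powers of $\log q$. We write $d = d_k$ and
$\ell = d\log_2 d$.

\subsection{The algorithm}

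Algorithm~\ref{alg:mix} picks a subspace spanned by $Z$ and some dictionary
vectors, mixes it by a recursive call, and repeats. The subspace is about $q$
times smaller than the whole space, and only $\tilde{\mathcal{O}}(q)$
repetitions are used. All random choices are independent.

\begin{algorithm}
  \caption{\texttt{MIX}$(k)$ (returns a random matrix in $O(d_k)$)}
  \label{alg:mix}
  \begin{algorithmic}[1]
    \STATE If $k = 1$, return a Haar matrix.
    \STATE Set $B = q^{k-1}$ and $L = \lceil 20\,d_k\log_2 d_k/(\eta_kB)\rceil$.
    \FOR{$i = 1,\dots,L$}
    \STATE Let $Y$ consist of a uniformly random set of $B$ columns of
    $\Phi^{\otimes k}$.
    \STATE If $\|Y^TY-I\| > 1/2$, let $Q_i$ be a Haar matrix.
    \STATE Otherwise let $W = \text{diag}(I_q,\,Y(Y^TY)^{-1/2})$ and
    $Q_i = I + W(\texttt{MIX}(k-1)-I)W^T$.
    \ENDFOR
    \STATE Return the correction of $Q_1\cdots Q_L$ on
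    $\{\pi : 1/2 \le \rho_\pi < 1\}$.
  \end{algorithmic}
\end{algorithm}

Exact uniformity involves infinitely many representations, so
Algorithm~\ref{alg:xrn} adds a smoothing factor. For $r < d/2$, let
$\mathcal{S}_r$ be the set of nontrivial irreducible representations that occur
in the polynomial functions of an orthonormal $U \in \R^{d\times r}$. They have
a vector fixed by $O(d-r)$, so $\lambda_1 \ge 1$ and $\lambda_{r+1} = 0$ by the
branching rule. Let $\Psi$ be the first $d$ rows of $\Phi^{\otimes(k+1)}$. For
pairs $(u_e,v_e)$ of columns of $\Psi$, $e = 1,\dots,S$, put
\[
  X_e = u_ev_e^T - v_eu_e^T, \qquad X(\theta) = \sum_e\theta_eX_e .
\]
The pairs and the law of $\theta$ are chosen in Lemma~\ref{lem:smooth}, and the
number $J$ in Theorem~\ref{thm:exact}.

\begin{algorithm}
  \caption{\texttt{XRN} (returns an $r$-normal $s\times m$ matrix)}
  \label{alg:xrn}
  \begin{algorithmic}[1]
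    \STATE Choose the least $q \ge q_0(k)$ with $d = d_k \ge s$.
    \STATE Define a random $Q \in O(d)$ as follows. If $r \ge d/2$, it is Haar.
    Otherwise multiply $e^{X(\theta)}$ by $J$ independent copies of
    \texttt{MIX}$(k)$, and take the correction on $\mathcal{S}_r$.
    \STATE For $i = 1,\dots,\lceil m/d\rceil$, let $G_i = Q_i\Sigma_iQ_i'$. Here
    $Q_i, Q_i'$ are copies of $Q$, and the diagonal matrix $\Sigma_i$ holds the
    singular values of a $d\times d$ standard normal matrix.
    \STATE Return the leading $s\times m$ block $G$ of $(G_1\ G_2\ \cdots)$.
  \end{algorithmic}
\end{algorithm}

\subsection{Theoretical properties}

We begin with the mixing step.

\begin{theorem}
  \label{thm:mix}
  The output $Q$ of \texttt{MIX}$(k)$ satisfies $\|\E\,\pi(Q)\| \le e^{-d}$ for
  every nontrivial irreducible $\pi$. Its final correction changes the product
  with probability $\mathcal{O}(d^{-2})$.
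\end{theorem}

\begin{proof}
  We use induction on $k$; for $k = 1$ the means vanish. Let $V =
  Z+\text{range}(Y)$. We may generate $Y$ by drawing independent uniform columns
  $u_1,u_2,\dots$ until $B$ distinct ones have appeared. Then $V$ contains
  $u_1,\dots,u_B$, so
  \[
    P_V = P_V\,P_{Z+u_B}\cdots P_{Z+u_1}.
  \]
  Apply Theorem~\ref{thm:gap} to each factor, conditionally on the preceding
  ones. For a unit vector $f$ this gives $\E\|P_Vf\|^2 \le e^{-x}$, where $x =
  \eta_kB(1-\rho_\pi)$. That is, $0 \preceq \E P_V \preceq e^{-x}I$.

  If step 5 applies, the mean of $\pi(Q_i)$ given $Y$ is zero. Otherwise $\dim V
  = d_{k-1}$ and $Q_i$ is a copy of \texttt{MIX}$(k-1)$ in $O(V)$. Decomposing
  $\pi$ under $O(V)$, we see by induction that the conditional mean is within
  $e^{-B}$ of $P_V$. Hence $\|\E\,\pi(Q_i)\| \le e^{-x}+e^{-B}$.

  Lemma~\ref{lem:size} gives $\eta_k/q \le x \le B$. For large $q$ we have
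  $e^{-B/2} \le 1-e^{-\eta_k/(2q)}$, and so $e^{-B} \le e^{-x/2}(1-e^{-x/2})$.
  Thus $\|\E\,\pi(Q_i)\| \le e^{-x/2}$, and by independence
  \[
    \|\E\,\pi(Q_1\cdots Q_L)\| \le e^{-10\ell(1-\rho_\pi)} .
  \]
  If $\rho_\pi < 1/2$, this is less than $e^{-d}$. If $1/2 \le \rho_\pi < 1$, it
  is at most $\rho_\pi^{5\ell}$. By Lemma~\ref{lem:size},
  Lemma~\ref{lem:correct} applies to the latter representations with $\beta =
  \mathcal{O}(d^{-2})$.
\end{proof}

The bound $e^{-d}$ does not improve as $\pi$ grows. The smoothing factor
supplies the missing decay.

\begin{lemma}
  \label{lem:smooth}
  Let $r < d/2$. There are $S = \mathcal{O}(rd\log d)$ pairs $(u_e,v_e)$, a
  random $\theta$ with $\|X(\theta)\| \le 1$, and a constant $C$ such that
  \[
    \|\E\,\pi(e^{X(\theta)})\| \le (d^C/\lambda_1)^{4rd}
    \quad\text{for all } \pi \in \mathcal{S}_r .
  \]
\end{lemma}

\begin{proof}
  We first choose the pairs. Let $\Xi$ be an antisymmetric $d \times d$ matrix
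  with $\|\Xi\|_F = 1$. Padded with zeros, it is a tensor of order $2k+2$ over
  $\R^q$ with an entry of modulus at least $1/d$. Contract one index at a time,
  applying Lemma~\ref{lem:dict}(b) to the fiber through a largest entry. It
  follows that a fraction at least $4^{-k-1}$ of the pairs of columns of $\Psi$
  have $|u^T\Xi v| \ge \zeta$, where $\zeta = d^{-1}q^{-2k-2}$. The matrices
  $\Xi$ of rank at most $2r$ have a $\zeta/2$-net of size at most
  $(36/\zeta)^{2r(2d+1)}$ \cite[Lemma~3.1]{cp}. By a union bound, some list of
  $S = \mathcal{O}(rd\log d)$ pairs contains such a pair for every point of the
  net. For that list,
  \begin{equation}
    \label{eq:detect}
    \max_e|\langle X_e,\Xi\rangle| \ge \zeta\|\Xi\|_F
    \quad\text{whenever } \Xi^T = -\Xi,\ \operatorname{rank}(\Xi) \le 2r .
  \end{equation}

  Realize $\pi$ on real polynomials $f(U)$, with the $L^2$ norm of the uniform
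  measure. Then $(\pi'(X)f)(U) = -\langle X,\Xi(U)\rangle$, where $\Xi(U)$ is
  the antisymmetric part of $\nabla f(U)\,U^T$ and has rank at most $2r$. By
  (F3), $2\int\|\Xi(U)\|_F^2\,dU = c_d(\lambda)\|f\|^2 \ge \lambda_1^2\|f\|^2$.
  Integrating the square of \eqref{eq:detect} gives
  \begin{equation}
    \label{eq:elliptic}
    \sum_e\pi'(X_e)^*\pi'(X_e) \succeq \tfrac12\zeta^2\lambda_1^2 I .
  \end{equation}

  Write $\partial_e = \partial/\partial\theta_e$. We have $\partial_e
  e^{X(\theta)} = Y_e(\theta)e^{X(\theta)}$, where
  \[
    Y_e(\theta) = \int_0^1 e^{tX(\theta)}X_e\,e^{-tX(\theta)}\,dt .
  \]
  Put $\mathcal{L}(\theta) = \sum_e\pi'(X_e)^*\pi'(Y_e(\theta))$. For complex
  $\theta$ with $\|\theta\|_\infty \le 2\omega \le 1/S$, we have
  $\|Y_e(\theta)-X_e\| = \mathcal{O}(S\omega)$. By (F3), $\|\pi'(Y)\| \le
  d^2\lambda_1\|Y\|$ for complex antisymmetric $Y$. Hence
  $\|\mathcal{L}(\theta)-\mathcal{L}(0)\| =
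  \mathcal{O}(S^2d^4\lambda_1^2\omega)$, which is at most $\zeta^2\lambda_1^2/4$
  for $\omega = d^{-C_1}$ and a suitable $C_1$. By \eqref{eq:elliptic}, the
  matrices $F_e(\theta) = \mathcal{L}(\theta)^{-1}\pi'(X_e)^*$ are then
  holomorphic on this polydisk, with norm at most $d^{C_2}/\lambda_1$. For real
  $\theta$ they satisfy
  \begin{equation}
    \label{eq:parts}
    \pi(e^{X(\theta)}) = \sum_e F_e(\theta)\,\partial_e\pi(e^{X(\theta)}).
  \end{equation}

  Let $j = 4rd$. Let the $\theta_e$ be independent, each the average of $j+2$
  independent uniform variables on $[-\omega,\omega]$. The joint density $w$ is
  of class $C^j$, and its derivatives of order $i \le j$ have $L^1$ norm at most
  $((j+2)/\omega)^i$. By Cauchy's estimate, the derivatives of $F_e$ of order $i
  \le j$ have norm at most $(j/\omega)^i d^{C_2}/\lambda_1$ on the support of
  $w$. Insert \eqref{eq:parts} into $\int w\,\pi(e^{X(\theta)})\,d\theta$ and
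  integrate by parts, $j$ times in succession. This produces at most
  $S^j(j+1)!$ terms. Each contains $w$ and $j$ factors $F_e$, carrying $j$
  derivatives in total, followed by the unitary matrix $\pi(e^{X(\theta)})$.
  Therefore
  \[
    \|\E\,\pi(e^{X(\theta)})\| \le
    \left(\frac{S(j+2)^2d^{C_2}}{\omega\lambda_1}\right)^j \le (d^C/\lambda_1)^j ,
  \]
  and neither $\omega$ nor $C$ depends on $\pi$.
\end{proof}

Together, the two factors make the correction possible on all of
$\mathcal{S}_r$.

\begin{theorem}
  \label{thm:exact}
  For a suitable $J = \mathcal{O}(r\log d)$, the correction in
  Algorithm~\ref{alg:xrn} changes the product with probability at most $d^{-2}$,
  the matrix $Q$ is $r$-uniform, and $G$ is $r$-normal.
\end{theorem}

\begin{proof}
  Suppose $r < d/2$. At most $2(2t)^r$ members of $\mathcal{S}_r$ have
  $\lambda_1 = t$, and each has $D_\pi \le (2t)^{rd}$. By Theorem~\ref{thm:mix}
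  and Lemma~\ref{lem:smooth}, the sum in Lemma~\ref{lem:correct} satisfies
  \[
    \beta \le e^{-Jd}\sum_{t\ge1}2(2t)^{r+2rd}(d^C/t)^{4rd}
    \le 4e^{-Jd}(2d^C)^{4rd}.
  \]
  This is at most $d^{-2}$ for some $J = \mathcal{O}(r\log d)$. After the
  correction, $\E\,\pi(Q)$ and its transpose vanish for all $\pi \in
  \mathcal{S}_r$. So for every $U$ and every polynomial $f$, the mean $\E f(QU)$
  equals the uniform average of $f$. By the Stone--Weierstrass theorem, $Q$ is
  $r$-uniform.

  Now let $A_i$ have $d$ rows and rank at most $r$. Replacing $Q_i'$ by a Haar
  matrix does not change the law of $Q_i\Sigma_iQ_i'A_i$. The same is true of
  $Q_i$, because $\Sigma_iQ_i'A_i$ has rank at most $r$. (If $r \ge d/2$, both
  are already Haar.) With Haar factors, $G_i$ is a standard normal matrix.
  Finally, pad $U \in \R^{m \times r}$ with zero rows and split it into blocks
  $A_i$. Then $GU$ consists of the first $s$ rows of the independent sum $\sum_i
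  G_iA_i$, which gives \eqref{eq:normal}.
\end{proof}

\subsection{Running time complexity}

For orthogonal $Q$, let $\cost(Q)$ be the least $T$ such that, for every $0 <
\varepsilon \le 1/2$, $Q$ can be applied to precision $\varepsilon$ in at most
$T\log_2(1/\varepsilon)$ steps. A product of $L$ orthogonal factors costs at
most $\log_2(4L)$ times the sum of their costs, since it suffices to apply each
to precision $\varepsilon/(2L)$.

\begin{theorem}
  \label{thm:cost}
  The expected cost of \texttt{MIX}$(k)$ is $\tilde{\mathcal{O}}(d^{1+2/k})$,
  and that of the $r$-uniform matrix $Q$ is $\tilde{\mathcal{O}}(rd^{1+2/k})$.
  Consequently, for each $\delta > 0$ there is a constant $C_\delta$ with the
  following property. For all $1 \le r \le s \le m$, there is an $r$-normal
  $s\times m$ matrix that can be applied to any precision $\varepsilon \le 1/2$
  in an expected number of steps at most
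  \[
    C_\delta\,r\,m\,s^{\delta}\log(m/\varepsilon).
  \]
\end{theorem}

\begin{proof}
  We use the following result on random submatrices \cite{tropp,cd}. There is a
  constant $c > 0$ such that, if a matrix $\Gamma$ has $P$ unit columns with
  pairwise inner products of modulus at most $c/\log P$, and $B\|\Gamma\|^2 \le
  cP/\log P$, then a uniformly random set $Y$ of $B$ columns has $\|Y^TY-I\| \le
  1/2$ except with probability $\mathcal{O}(1/P)$. For $\Gamma = \Phi^{\otimes
  k}$ we have $P = M^k$. By Lemma~\ref{lem:dict}(a), the inner products are at
  most $q^{-1/4}$ and $B\|\Gamma\|^2/P \le 18^k/q$. So step 5 of
  Algorithm~\ref{alg:mix} adds $\mathcal{O}(d^2/P) = \mathcal{O}(d)$ to the
  expected cost of $Q_i$.

  Working one tensor factor at a time, we can multiply by $\Phi^{\otimes k}$ or
  its transpose, and hence by $Y$ or $Y^T$, in $\mathcal{O}(qM^k) =
  \tilde{\mathcal{O}}(q^{k+1})$ steps. In step 6, the binomial series applies
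  $(Y^TY)^{-1/2}$ with $\mathcal{O}(\log(1/\varepsilon))$ such products. The
  correction adds $\mathcal{O}(d^{-2}\cdot d^2)$. The expected cost $T_k$ of
  \texttt{MIX}$(k)$ thus obeys
  \[
    T_1 = \mathcal{O}(q^2), \qquad T_k \le \tilde{\mathcal{O}}(q)\,(T_{k-1}+q^{k+1}).
  \]
  Hence $T_k = \tilde{\mathcal{O}}(q^{k+2}) = \tilde{\mathcal{O}}(d^{1+2/k})$.

  Next, $X(\theta) = \Psi\Theta\Psi^T$, where $\Theta$ has at most $2S$ nonzero
  entries. By Taylor's series, $e^{X(\theta)}$ costs
  $\tilde{\mathcal{O}}(q^{k+2}+rd)$. Adding $J$ copies of \texttt{MIX}$(k)$ and
  the correction gives the bound for $Q$. If $r \ge d/2$, the bound is
  immediate.

  For $G$, it suffices to apply each $G_i$ to precision $\varepsilon/m$. The
  matrix $\Sigma_i$ is independent of the orthogonal factors, and
  $\E\log(2+\|\Sigma_i\|) = \mathcal{O}(\log d)$. There are $\mathcal{O}(m/s)$
  blocks, and $d = \mathcal{O}(s)$. Choosing $k > 2/\delta$ completes the proof.
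\end{proof}

The transpose of $G$ serves \texttt{LSRN}'s under-determined case, since $AG^T =
(GA^T)^T$. Theorem~\ref{thm:mix} also gives fast exact orthogonal designs. The
irreducible representations occurring in polynomials of degree at most $d$ on
$O(d)$ have $\sum D_\pi^2 \le 4d^{2d}$. Correcting a product of
$\mathcal{O}(\log d)$ copies of \texttt{MIX}$(k)$ on the nontrivial ones
therefore matches all Haar moments up to degree $d$, at expected cost
$\tilde{\mathcal{O}}(d^{1+2/k})$.

\section{A lower bound}
\label{sec:lower}

The factor $r$ in Theorem~\ref{thm:cost} cannot be removed, even if we ask only
for the law of the preconditioned spectrum and only for constant precision.

\begin{theorem}
  \label{thm:lower}
  There is an absolute constant $c > 0$ with the following property. Let $r \le
  s$ and $m \ge 1600s$. Suppose that $G \in \R^{s\times m}$ is random and that,
  for every orthonormal $U \in \R^{m\times r}$, the singular values of $GU$ are
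  distributed as those of an $s\times r$ standard normal matrix. Then with
  probability at least $1/2$, applying $G$ to precision $1$ takes more than
  $c\,rm/\log m$ steps.
\end{theorem}

\begin{proof}
  Every $\|GU\|_F^2$ is $\chi^2_{sr}$, and $(r/m)\|G\|_F^2$ is the average of
  these variables over coordinate frames $U$. Jensen's and Markov's
  inequalities, applied to $x \mapsto e^{-15x/2}$, give
  \[
    \mathcal{P}(\|G\|_F^2 \le sm/16) \le (e^{15/16}/16)^{sr/2} < 0.4 .
  \]
  Also $\E\|G\|_F^2 = sm$, so $\|G\| \le m^2-1$ with probability more than
  $0.99$. Call $G$ \emph{typical} if $\|G\|_F^2 > sm/16$ and $\|G\| \le m^2-1$.

  Let $T = c\,rm/\log m$. Programs with at most $T$ steps have
  $m^{\mathcal{O}(T)}$ possible wirings. For each wiring, the matrix entries are
  polynomials of degree at most $T$ in at most $2T$ constants. Compare each
  entry with all multiples of $1/m$ in $[-m^2,m^2]$. By Warren's theorem
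  \cite{warren,pr}, $P \ge v$ polynomials of degree at most $D$ in $v$ variables
  have at most $(50DP/v)^v$ sign patterns. So there is a fixed list of
  $m^{\mathcal{O}(T)}$ matrices that approximates, within distance $1$, every
  matrix of norm at most $m^2$ computed by such a program.

  For each matrix $\Gamma$ on the list, let $U_\Gamma$ hold its $r$ leading
  right singular vectors. If $G$ is typical and can be applied to precision $1$
  in at most $T$ steps, then $\|G-\Gamma\| \le 2$ for some $\Gamma$. Hence
  \[
    \|GU_\Gamma\|_F \ge \sqrt{r/s}\,\|\Gamma\|_F - 2\sqrt r
    \ge \sqrt r\,(\sqrt m/4-4) \ge \sqrt{sr}+\sqrt{rm}/8 .
  \]
  For a fixed $\Gamma$, the $\chi^2$ tail bound gives this event probability at
  most $e^{-rm/128}$. If $c$ is small, the union over the list has probability
  at most $e^{-rm/256} < 0.01$. The three exceptional probabilities sum to less
  than $1/2$.
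\end{proof}

This bound concerns a map chosen independently of $A$ and applied to one vector
at a time. It does not cover methods that inspect $A$, or fast matrix
multiplication across its columns.

\section{Conclusion}

We determined the cost of the exact law on which \texttt{LSRN} relies, for $m
\gg s$ and up to factors $s^\delta$ and logarithms. On matrices of rank $r$ it
is $rm$ operations per vector, whatever the sample size. Fast transforms of cost
$o(rm/\log m)$ cannot reproduce \texttt{LSRN}'s spectrum, but a dense normal
matrix is far more than is needed when $s \gg r$. Three questions remain:
whether the factor $s^\delta$ can be made polylogarithmic, whether the rare
dense corrections can be avoided or drawn quickly, and whether some $r$-normal
matrix is fast at practical sizes.

\end{document}
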